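\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath}

\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\prc}{\operatorname{prec}}
\newcommand{\jet}[1]{\langle #1 \rangle}
\newcommand{\lead}{^{\rm top}}

\title{Integration Cost of the Switch Point Algorithm for
Boundary-Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an initial-value problem with $n$ states, the objective and gradient used
by the Switch Point Algorithm are obtained exactly by integrating $2n$ scalar
equations. We determine the corresponding cost in Hager's extension to problems
with $a \ge 1$ initial and $b = n-a \ge 1$ terminal conditions.
The solution at one vector of switch points is given, and the objective or its
gradient at distance $\eps$ is required with error $\C{O}(\eps^q)$, $q \ge 50$.
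A method may integrate any sequence of nonlinear auxiliary systems, forward or
backward, subject to a regularity condition. Its cost is the total number of
scalar equations.
The problem is assumed to be analytic, with an invertible shooting matrix and a
nonzero costate, and to satisfy a rank condition that is generic when there are
enough switch points.
With $h = \min\{a,b\}$, the least cost is then within absolute constant factors
of $nq$ for $q \le h+1$, and of $ab \log q/\log (h+1)$ for larger $q$.
As $h$ and $\log q/\log h$ tend to infinity, it is asymptotic to
$ab \log q/\log h$, a value attained by Riccati sweeps combined with chord steps.
\end{abstract}

\begin{keywords}
Switch Point Algorithm, Boundary-value Problems, Shooting, Riccati Sweep,
Lower Bounds
\end{keywords}

\begin{AMS}
49M05, 49M37, 65L10, 65Y20
\end{AMS}

\section{Introduction}
The Switch Point Algorithm of Aghaee and Hager \cite{AH} solves a bang-bang or
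singular control problem by optimizing the times at which the control changes
form. Hager \cite{Hager} carried it over to boundary-value problems.
Here we determine how much additional integration the terminal conditions force.
With the control on each arc in feedback form, the problem is
\begin{equation}\label{SP}
\begin{array}{ll}
\displaystyle\min_{\m{s}} C(\m{x}(T)) \quad \mbox{subject to} &
\dot{\m{x}}(t) = \m{F}_l(\m{x}(t),t), \quad t \in (s_l, s_{l+1}), \\[.05in]
& \m{x}_I(0) = \bar{\m{x}}_I, \quad \m{x}_E(T) = \bar{\m{x}}_E,
\end{array}
\end{equation}
where $\m{x}(t) \in \mathbb{R}^n$, $0 = s_0 < \ldots < s_N = T$, and
$|I| + |E| = n$. Let $J$ and $F$ be the complements of $I$ and $E$, let $\m{F}$
denote the piecewise dynamics, and put
\[
a = |I|, \qquad b = |E|, \qquad h = \min \{a, b\}.
\]
Under invertibility assumptions, it is proved in \cite{Hager} that
\begin{equation}\label{DC}
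\frac{\partial C}{\partial s_l} =
\m{p}(s_l) [\m{F}_{l-1}(\m{x}(s_l), s_l) - \m{F}_l(\m{x}(s_l), s_l)],
\end{equation}
where the costate satisfies $\dot{\m{p}} = -\m{p} \nabla_x \m{F}$,
$\m{p}_J(0) = \m{0}$, and $\m{p}_F(T) = \nabla_F C(\m{x}(T))$.

When $b = 0$, a forward and a backward integration give the objective and all
the derivatives (\ref{DC}), however large $N$ is.
When $h \ge 1$, as we assume from now on, the missing boundary values must be
found first, and \cite[Sect.~7]{Hager} suggests Newton's method.
One may hope to do better by integrating well-chosen auxiliary equations, as is
possible for linear problems. We study this question in the situation that
arises within an optimization method: the problem has been solved at a reference
vector $\m{s}^*$, and must now be solved at $\m{s} = \m{s}^* + \eps \m{v}$.
The following assumption is in force throughout.

{\it Analyticity.}
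At $\m{s}^*$, the constraints of (\ref{SP}) have a solution $\m{x}$.
Each $\m{F}_l$ is analytic near the graph of $\m{x}$ over $[s_l^*, s_{l+1}^*]$,
and $C$ is analytic near $\m{x}(T)$.
The matrix $\Phi_{EJ}(T)$ is invertible, where
$\dot{\Phi} = \nabla_x \m{F}\, \Phi$ and $\Phi(0) = \m{I}$.

The solution then continues analytically to all $\m{s}$ near $\m{s}^*$.
We consider the following class of methods for approximating it.

{\it Sweep Methods.}
A method consists of finitely many sweeps.
The $k$-th sweep integrates, either forward from $0$ or backward from $T$, a
system
\[
\dot{\m{w}}_k(t) = \Gamma_{kl}(\m{w}_1(t), \ldots, \m{w}_k(t), t, \m{c}),
\quad t \in (s_l, s_{l+1}), \quad \m{w}_k(t) \in \mathbb{R}^{d_k}.
\]
Here $\m{c}$ lists the final values of the earlier sweeps, and the starting
value is a function of $\m{c}$.
The approximations to $\m{x}_J(0)$ and to the objective are functions of the
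final values of all the sweeps. The approximation to $\partial C/\partial s_l$
may also use $s_l$ and the values $\m{w}_k(s_l)$.
All these functions are continuously differentiable near the points where they
are used. They are otherwise arbitrary, and may be designed with full knowledge
of the problem and of $\m{s}^*$. The {\it cost} is $m = \sum d_k$.

{\it Regularity.}
For some direction $\m{v}_0$, the method is defined for small $\eps > 0$ and
$\m{v}$ near $\m{v}_0$. Its outputs, and the values of its sweeps at each fixed
time that is not a switch point of $\m{s}^*$, are quotients of functions of
$(\eps, \m{v})$ that are analytic near $(0, \m{v}_0)$.

The class contains shooting with sensitivities of any order, adjoint and Riccati
sweeps, and quasilinearization. Quotients are admitted to accommodate divided
differences and quasi-Newton updates.
A method has {\it order} $q$ for a quantity if its error is $\C{O}(\eps^q)$ for
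each $\m{v}$ near $\m{v}_0$.
For an integer $q$, let $m(q)$ be the least cost of a regular method of order
$q$. The quantity may be $\m{x}_J(0)$, the objective, or the gradient.
In the last two cases we assume that $\nabla_F C(\m{x}(T)) \ne \m{0}$ at
$\m{s}^*$.

A single sweep with $N-1$ equations can record all the switch points, so a lower
bound requires $N$ to be large. We use a rank condition called richness
(Section~\ref{sensitivity}). It holds for an explicit single-input bang-bang
system, and after an arbitrarily small perturbation of any problem with enough
switch points. For $q \ge 50$, and for every problem that is rich of order at
least a constant times $\log q$, we prove that
\begin{equation}\label{main1}
m(q) \asymp \left\{ \begin{array}{ll}
nq & \mbox{if } q \le h+1, \\[.05in]
ab \log q/\log (h+1) & \mbox{if } q \ge h+1,
\end{array} \right.
\end{equation}
with absolute constants. For sufficiently rich problems we also obtain the
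leading constant:
\begin{equation}\label{main2}
m(q) = (1 + o(1))\, \frac{|I|\,|E| \log q}{\log h}
\quad \mbox{as } h \rightarrow \infty \mbox{ and }
\frac{\log q}{\log h} \rightarrow \infty ,
\end{equation}
uniformly in $\max\{a,b\}$.
In particular, no regular method whose cost is bounded independently of $N$
evaluates the objective exactly on all problems, and one terminal condition
already raises the cost from $2n$ to a multiple of $n \log q$.

The upper bounds come from known ideas: the Riccati method \cite{AMR} and
Shamanskii's reuse of a Jacobian over several chord steps \cite{Sham}.
The contribution of this paper is the lower bound.
For $b$ algebraic equations, Brent \cite{Brent} combined such reuse with Brown's
triangular elimination, reaching order $q$ with about
$\frac{1}{2} b^2 \log q/\log b$ scalar evaluations.
By (\ref{main2}), sweeps cannot reproduce the factor $\frac{1}{2}$.
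Order barriers for one equation go back to Brent, Winograd, and Wolfe \cite{BWW}
and to the conjecture of Kung and Traub \cite{KT}, which Colbrook
\cite{Colbrook} recently proved using Wronskians.
Castro Mar\'{\i}n \cite{Castro} transfers a scalar barrier to systems.
Lower bounds are also known for matrix-vector products in linear systems
\cite{DEM}, and for evaluations of the right side in two-point problems
\cite{Kacewicz}.
These results concern linear information about an unknown function or matrix.
They do not apply to sweeps, which know the dynamics and return nonlinear
functions of the switch points.

We regard the values passed from one time interval to the next as messages, and
study their gradients. This idea is due to Abelson \cite{Abelson}, and it was
developed by Luo and Tsitsiklis \cite{LT} for exact computation by two
processors. To treat approximation, we track the gradients modulo powers of
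$\eps$. The constant in (\ref{main2}) comes from a count along a chain of many
intervals.

Section~\ref{elimination} contains an algebraic result.
Section~\ref{sensitivity} gives the sensitivity of the state to a block of
switch points. Sections~\ref{information} and \ref{growth} estimate the
information gained by sweeps, and Section~\ref{lower} deduces the lower bound.
Rich problems are constructed in Section~\ref{rich}.
Section~\ref{algorithms} gives the algorithms and completes the proof of
(\ref{main1}) and (\ref{main2}).

{\bf Notation and Terminology.}
Index sets used as subscripts select subvectors and submatrices.
Gradients and costates are rows.
For a nonzero polynomial $P$ in $\zeta = (\zeta_1, \ldots, \zeta_n)$, possibly
with vector coefficients, $P\lead$ is its homogeneous part of highest degree.

\section{An Elimination Result}
\label{elimination}
Let $\C{K}$ be the field of quotients of germs of analytic functions of
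$(\eps, \m{v})$ at $(0, \m{v}_0)$.
Each nonzero $f \in \C{K}$ has the form $\eps^k f_1/f_2$, where $f_1$ and $f_2$
are analytic and neither vanishes identically at $\eps = 0$.
Put $\ord f = k$ and $\ord 0 = \infty$. This is a discrete valuation, and the
quotient rule gives
\begin{equation}\label{bounded}
\ord (\partial f/\partial v_l) \ge \ord f .
\end{equation}
If $f = \C{O}(\eps^q)$ for each $\m{v}$ near $\m{v}_0$, then $\ord f \ge q$.
The order of a vector or polynomial is the least order of its entries or
coefficients. By Gauss's lemma, orders add when polynomials are multiplied.

Let $\C{R} = \{f : \ord f \ge 0\}$.
Vectors over $\C{R}$ are {\it strongly independent} if their residues modulo
$\eps$ are linearly independent over the field $\C{R}/\eps\C{R}$.
For such vectors, $\ord \sum c_k \m{z}_k = \min \ord c_k$.
A linear combination is {\it primitive} if $\min \ord c_k = 0$.

Given a space $W$ of rows over $\C{K}$, let $\Lambda$ be the set of columns over
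$\C{R}$ annihilated by $W$. The {\it precision} of a row $\phi$ relative to $W$
is
\[
\prc_W \phi = \max_{w \in W} \ord (\phi - w)
= \min_{\xi \in \Lambda} \ord (\phi \xi).
\]
The two expressions agree because, by the Smith normal form, a change of basis
that is invertible over $\C{R}$ turns $W$ into a coordinate subspace.
Precision is at least the order, and it increases with $W$. Moreover,
$\prc_W (c\phi) = \ord c + \prc_W \phi$, and the precision of a sum is at least
the least precision of its terms.

\begin{proposition}\label{elim}
Let $W \subset W'$ with $\dim W'/W \le M$, and let $\lambda$ be an integer.
\begin{itemize}
\item[{\rm (a)}]
If more than $M$ rows satisfy $\prc_{W'} \phi \ge \lambda$, then some primitive
combination of them satisfies $\prc_W \phi \ge \lambda$.
\item[{\rm (b)}]
Let $S$ be a matrix over $\C{R}$ with $k$ rows, and let $\alpha_W$ be the
dimension of the space of residues of those rows $\m{y} \in \C{R}^k$ for which
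$\prc_W (\m{y}S) > \lambda$.
Then $\alpha_W \le \alpha_{W'} \le \alpha_W + M$.
Moreover, there are $k - \alpha_W$ columns $\xi \in \Lambda$ for which the
vectors $\eps^{-\lambda} S \xi$ are strongly independent.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), write each row as an element of $W'$ plus a remainder of order at least
$\lambda$. The elements of $W'$ are dependent modulo $W$, and the dependence can
be scaled to be primitive.

In (b), $\alpha_W \le \alpha_{W'}$ is clear. If $\alpha_{W'} > \alpha_W + M$,
choose $M+1$ rows $\m{y}$ for $W'$ whose residues are independent modulo the
space for $W$. Part (a) then gives a contradiction.
Finally, the Smith normal form provides a basis $\m{z}_1, \ldots, \m{z}_k$ of
$\C{R}^k$ such that $S\Lambda$ is generated by vectors $\eps^{e_l} \m{z}_l$,
where $e_l = \infty$ is allowed. Hence
$\prc_W (\m{y}S) = \min_l (e_l + \ord \m{y}\m{z}_l)$, and $\alpha_W$ is the
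number of $e_l$ that exceed $\lambda$.
For each of the other indices, $\eps^\lambda \m{z}_l \in S\Lambda$.
\end{proof}

\section{Sensitivity with Respect to a Block of Switch Points}
\label{sensitivity}
Let $0 = \tau_0 < \ldots < \tau_r = T$, where no interior $\tau_i$ is a switch
point of $\m{s}^*$. We call $[\tau_{i-1}, \tau_i]$ block $i$.
Let $\m{s}^i$ be the vector of its switch points, and let
$\m{G}_i(\cdot, \m{s}^i)$ be the flow of the dynamics from $\tau_{i-1}$ to
$\tau_i$. The state at the left end of the block is
$\m{X}_i = \m{x}(\tau_{i-1})$. It depends on all of $\m{s}$.

{\it Richness.}
The problem is rich of order $r$ if there are $r$ blocks such that, for each
$i$, the matrix formed by stacking
\begin{equation}\label{stack}
\partial_x^\gamma \frac{\partial \m{G}_i}{\partial \m{s}^i} (\m{X}_i, \m{s}^i),
\qquad |\gamma| \le r,
\end{equation}
has full row rank at $\m{s}^*$.

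Thus the switch points of a block can move the Taylor coefficients of its flow
independently, up to degree $r$. We assume this through Section~\ref{lower}.

Let $U(t)$ and $V(t)$ be the $n \times a$ and $n \times b$ solutions of the
linearized state equation with
\[
U_F(T) = \m{I}, \quad U_E(T) = \m{0}, \qquad
V_J(0) = \m{I}, \quad V_I(0) = \m{0}.
\]
Since $V_E(T) = \Phi_{EJ}(T)$ is invertible, so is $[U(t) \; V(t)]$ for each
$t$. Define the $a \times n$ matrix $R_i$ and the $b \times n$ matrix $L_i$ by
$U(\tau_i) R_i - V(\tau_i) L_i = \m{I}$.
Together, their rows form a basis. With
$B_i = (\partial \m{G}_i/\partial \m{s}^i)(\m{X}_i, \m{s}^i)$, we have
\begin{equation}\label{green}
\frac{\partial \m{x}(\tau_k)}{\partial \m{s}^i} =
\left\{ \begin{array}{ll}
U(\tau_k) R_i B_i & \mbox{if } k \ge i, \\
V(\tau_k) L_i B_i & \mbox{if } k < i.
\end{array} \right.
\end{equation}
Indeed, the right side satisfies the homogeneous boundary conditions and the
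differentiated relations $\m{x}(\tau_k) = \m{G}_k(\m{x}(\tau_{k-1}), \m{s}^k)$,
and these have a unique solution.
The costate exists and is unique, since it is determined by $\m{p}V = \m{0}$ and
$\m{p}U = \nabla_F C(\m{x}(T))$. Hence (\ref{green}) gives
\begin{equation}\label{blockDC}
\partial C/\partial \m{s}^i = \m{p}(\tau_i) B_i .
\end{equation}

After the substitution $\m{s} = \m{s}^* + \eps\m{v}$, these quantities have
entries in $\C{R}$, and their residues are their values at $\m{s}^*$.
For a polynomial $P = \sum P_\gamma \zeta^\gamma$ whose coefficients are rows in
$\C{K}^n$, define the row
\[
\jet{P}_i = \eps \sum_\gamma P_\gamma\, \partial_x^\gamma
\frac{\partial \m{G}_i}{\partial \m{s}^i} (\m{X}_i, \m{s}^i).
\]
By richness, the matrix (\ref{stack}) has a right inverse over $\C{R}$, so
\begin{equation}\label{start}
\ord \jet{P}_i = 1 + \ord P \quad \mbox{when } \deg P \le r .
\end{equation}
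If $D = \sum \xi_l\, \partial/\partial v_l$ involves no variable of block $i$,
then the chain rule gives
\begin{equation}\label{raise}
D \jet{P}_i = \jet{DP + (\zeta \cdot D\m{X}_i) P}_i ,
\end{equation}
where $D$ acts on each entry.
When $D\m{X}_i \ne \m{0}$, this raises the degree by one and multiplies the top
part by $\zeta \cdot D\m{X}_i$.

\section{Information Carried by the Sweeps}
\label{information}
Fix a regular method. When a sweep with $d$ equations leaves a block, we say
that the block sends the $d$ components of its value as $d$ messages.
List all the messages $\mu_1, \mu_2, \ldots \in \C{K}$ in the order in which
they are computed. Step $j$ is the moment after $\mu_j$ is sent.
Within block $i$, a sweep is determined by $\m{s}^i$, by $\m{c}$, and by the
values with which it and its predecessors enter the block.
A message of block $i$ is therefore locally a continuously differentiable
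function of $\m{s}^i$ and the earlier messages.

Let $\nabla$ be the gradient in $\m{v}$, and let $\nabla_i$ be its part for
block $i$. If block $i$ sends $\mu_j$, the chain rule shows that $\nabla \mu_j$
is a combination of the earlier gradients and a row supported on block $i$.
This holds pointwise for $\eps > 0$. It also holds over $\C{K}$, because the
rank of a matrix over $\C{K}$ is its rank at a generic point. By induction,
\begin{equation}\label{split}
\mbox{span} \{\nabla \mu_1, \ldots, \nabla \mu_j\}
= W_j^1 \oplus \ldots \oplus W_j^r ,
\end{equation}
where $W_j^i$ consists of rows supported on block $i$.
The space $W^i_j$ changes only when block $i$ sends a message, and then it gains
at most one dimension.

Write $\prc_j$ for precision relative to $W_j^i$, the block being clear from the
argument. A {\it variation} of block $i$ at step $j$ is an operator
$D = \sum \xi_l\, \partial/\partial v_l$ in the variables of that block, with
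$\xi_l \in \C{R}$ and $W_j^i \xi = 0$.
By (\ref{split}), it annihilates $\mu_1, \ldots, \mu_j$.
It is also a variation at every earlier step.

\begin{lemma}\label{invariance}
If $D$ is a variation at step $j$ of a block other than $i$, then
$D W_j^i \subset W_j^i$, and $\prc_j D\phi \ge \prc_j \phi$ for every row $\phi$
supported on block $i$.
\end{lemma}
\begin{proof}
Regard $w \in W_j^i$ as a differential form,
$w = \sum w_l\, dv_l = \sum_{k \le j} c_k\, d\mu_k$, where $l$ ranges over block
$i$. Take the Lie derivative along $D$. Since $Dv_l = 0$ and $D\mu_k = 0$, we
obtain $\sum (Dw_l)\, dv_l = \sum (Dc_k)\, d\mu_k$.
Thus $Dw \in W_j^i$ by (\ref{split}).
The second assertion now follows from (\ref{bounded}).
\end{proof}

For integers $Q \ge 1$ and $\rho \ge 0$, call block $i$
{\it $(Q, \rho)$-limited} at step $j$ if
\begin{equation}\label{limited}
\prc_j \jet{P}_i \le Q + \ord P\lead
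\quad \mbox{for all } P \ne 0 \mbox{ with } \deg P \le \rho .
\end{equation}
By (\ref{start}), every block is $(1, r)$-limited at step $0$.
We will see that the order of the method is at most $Q$ if an end block is
$(Q,1)$-limited at the last step.

Let $\alpha_j^i(\lambda)$ and $\beta_j^i(\lambda)$ be the dimensions in
Proposition~\ref{elim}(b) for $W = W_j^i$, with $S = \eps R_i B_i$ and
$S = \eps L_i B_i$ respectively. The corresponding rows $\m{y}S$ are
$\jet{\m{y}R_i}_i$ and $\jet{\m{y}L_i}_i$.
These dimensions count the directions in which the effect of block $i$, to its
right and to its left, has been transmitted beyond order $\lambda$.
They are nonincreasing in $\lambda$, and they vanish at $\lambda = Q$ when the
block is $(Q, 0)$-limited.
Proposition~\ref{elim}(b) and (\ref{green}) give two facts.
\begin{itemize}
\item[(R)]
At step $j$, block $i$ has $a - \alpha_j^i(\lambda)$ variations $D$ such that,
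for each $k > i$, the vectors $\eps^{-\lambda} D\m{X}_k$ are strongly
independent.
\item[(L)]
At step $j$, block $i$ has $b - \beta_j^i(\lambda)$ variations $D$ such that,
for each $k < i$, the vectors $\eps^{-\lambda} D\m{X}_k$ are strongly
independent.
\end{itemize}

The arguments below are symmetric under reversing the order of the blocks and
exchanging $(a, R, \alpha)$ with $(b, L, \beta)$.
We therefore state them for $a \ge b$. Fix an integer $\ell \ge 2$ and put
\[
\nu = \lfloor a/\ell \rfloor + 1, \qquad M^* = (1 - 1/\ell)^2 ab .
\]
The next lemma shows that one block with $\nu$ of the variations in (R) limits
all the blocks to its right.

\begin{lemma}\label{restore}
Suppose that $\alpha_{j_1}^i(\lambda) \le a - \nu$, where $\lambda \ge 1$.
Let $c \ge 1$ be an integer and $\rho \ge 4c\ell^2$.
If block $k > i$ is $(Q, \rho)$-limited at step $j_0$ and sends at most $cab$
messages between steps $j_0$ and $j_1$, then it is
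$(Q + 4c\ell^2\lambda,\ \rho - 4c\ell^2)$-limited at step $j_1$.
\end{lemma}
\begin{proof}
By (R), there are variations $D_1, \ldots, D_\nu$, valid through step $j_1$,
with $D_l \m{X}_k = \eps^\lambda \m{z}_l$ and the $\m{z}_l$ strongly
independent. Since $cab \le c\ell^2\nu^2$, the messages of block $k$ can be
divided into $2c\ell^2$ consecutive batches of size at most
$\lceil \nu^2/2 \rceil$. It suffices to show that one batch, sent between steps
$j$ and $j'$, changes $(Q, \rho)$ to $(Q + 2\lambda, \rho - 2)$.
Let $P \ne 0$ have degree at most $\rho - 2$, and let $\sigma$ be any integer
with $\sigma \le \prc_{j'} \jet{P}_k$.

Suppose that $\nu \ge 2$. There are $\nu(\nu+1)/2 > \lceil \nu^2/2 \rceil$ rows
$D_l D_{l'} \jet{P}_k$ with $l \le l'$. By Lemma~\ref{invariance}, each has
precision at least $\sigma$ at step $j'$. By Proposition~\ref{elim}(a), a
primitive combination has precision at least $\sigma$ at step $j$.
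By (\ref{raise}), the top part of its polynomial is
$\eps^{2\lambda} f(\zeta) P\lead$, where $f$ is a primitive combination of the
strongly independent forms $(\zeta \cdot \m{z}_l)(\zeta \cdot \m{z}_{l'})$.
Thus $\ord f = 0$, and (\ref{limited}) yields
$\sigma \le Q + 2\lambda + \ord P\lead$.

If $\nu = 1$, the batch has at most one message.
Choose $w \in W_{j'}^k$ with $\ord (\jet{P}_k - w) \ge \sigma$.
If $w \in W_j^k$, then (\ref{limited}) applies directly.
Otherwise, $w$ spans $W_{j'}^k/W_j^k$, so $D_1 w - f w \in W_j^k$ for some
$f \in \C{K}$. Since $\prc_j w$ is finite and $\prc_j D_1 w \ge \prc_j w$, we
have $\ord f \ge 0$. Therefore $(D_1 - f)\jet{P}_k$ has precision at least
$\sigma$ at step $j$. Its top part is
$\eps^\lambda (\zeta \cdot \m{z}_1) P\lead$, so
$\sigma \le Q + \lambda + \ord P\lead$.
\end{proof}

\section{Growth of the Precision}
\label{growth}
We maintain a final segment of the blocks, called {\it live}, all of which are
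$(Q, \rho)$-limited. After some sweeps, we find a live block that satisfies the
hypothesis of Lemma~\ref{restore}, and we retain only blocks to its right.

The first lemma treats sweeps with fewer than $M^*$ equations in total.
Its proof shows that a large gain in precision across the boundary between two
blocks costs them nearly $ab$ messages together.
Each interior block has two boundaries, and it cannot use the same messages for
both.

\begin{lemma}\label{run}
Suppose that at step $j_0$ there are at least $\ell$ live blocks, all
$(Q, \rho)$-limited with $\rho \ge 4\ell^2$, and that each sends at most
$M < M^*$ messages between steps $j_0$ and $j_1$.
Then at step $j_1$, all but the first $\ell - 1$ of them are
$(Q', \rho - 4\ell^2)$-limited, for an integer
\[
Q' \le (1 + 12\ell^2 + 32 \ell^5 M/a)\, Q .
\]
\end{lemma}
\begin{proof}
Number the live blocks $1, 2, \ldots$\,. All steps below lie between $j_0$ and
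$j_1$.

We first choose a level $\lambda$. For $i < \ell$ and $k \ge 1$, put
\[
o_j^i(k) = \alpha_j^i((2k-1)Q) - \alpha_j^i((2k+1)Q) \ge 0 .
\]
These numbers vanish at $j_0$, their sum over $k$ is at most $a$, and each rises
by at most one when block $i$ sends a message.
Call $k$ crowded for block $i$ if $o_j^i(k) \ge \nu$ for some $j$.
Mark the step of every $\lceil \nu/2 \rceil$-th message that block $i$ sends
after $j_0$. There are at most $2M/\nu$ marked steps.
If $o_j^i(k) \ge \nu$, there is a marked step at or before $j$, and at the
latest one $o^i(k) > \nu/2$. At any given step, this inequality holds for at
most $2a/\nu$ values of $k$. Hence at most $4Ma/\nu^2 \le 4\ell^2 M/a$ values
are crowded for block $i$.
Choose $k \le 1 + 4\ell^3 M/a$ that is crowded for no $i < \ell$, and set
$\lambda = 2kQ$. Then
\begin{equation}\label{gap}
\alpha_j^i(\lambda - Q) \le \alpha_j^i(\lambda + Q) + \nu - 1
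\quad \mbox{for all } j \mbox{ and all } i < \ell .
\end{equation}

We claim that $\alpha_{j_1}^i(\lambda + Q) \le a - \nu$ for some $i < \ell$.
Since $\lambda + Q \le (3 + 8\ell^3 M/a) Q$, the result then follows from
Lemma~\ref{restore} with $c = 1$.

Suppose that the claim is false, and put
$a' = a - \nu + 1 \ge (1 - 1/\ell) a$. For a fixed $i < \ell$, abbreviate
$\alpha_j = \alpha_j^i(\lambda + Q)$ and $\beta_j = \beta_j^{i+1}(\lambda)$.
Both are zero at $j_0$. At each step at most one of them changes, and it rises
by one. Since $\alpha_{j_1} \ge a'$, the product
\begin{equation}\label{area}
(a' - \alpha_j)(b - \beta_j)
\end{equation}
falls from $a'b$ to zero. Until it first reaches zero, we assign rows to blocks
$i$ and $i+1$ as follows.

If $\alpha_j$ rises at step $j$, choose $\m{y} \in \C{R}^a$ with
$\prc_j \jet{\m{y}R_i}_i > \lambda + Q$ whose residue is outside the
corresponding space at step $j-1$. For each of the $b - \beta_j$ variations $D$
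of block $i+1$ given by (L) at level $\lambda$, assign to block $i$ the row
\[
\eps^{-\lambda} D \jet{\m{y}R_i}_i .
\]
If $\beta_j$ rises, choose in the same way $\m{y} \in \C{R}^b$ with
$\prc_j \jet{\m{y}L_{i+1}}_{i+1} > \lambda$. By (\ref{gap}), fact (R) at level
$\lambda - Q$ supplies $a' - \alpha_j$ variations $D$ of block $i$.
For each of them, assign to block $i+1$ the row
\[
\eps^{Q-\lambda} D \jet{\m{y}L_{i+1}}_{i+1} .
\]

The number of rows assigned at a step equals the decrease in (\ref{area}).
Summing over $i < \ell$, we have assigned
$(\ell - 1) a' b \ge \ell M^* > \ell M$ rows to $\ell$ blocks.
Some block $g$ receives more than $M$ rows.
By Lemma~\ref{invariance}, each has precision greater than $Q$ at step $j_1$.
By (\ref{raise}), each is $\jet{P}_g$ for a polynomial of degree one with top
part $(\zeta \cdot \m{z})\, \m{y}R_g$ or $(\zeta \cdot \m{z})\, \m{y}L_g$.

The chosen $\m{y}$ of each kind are strongly independent by construction.
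Since the rows of $R_g$ and $L_g$ form a basis at $\m{s}^*$, all the chosen
vectors $\m{y}R_g$ and $\m{y}L_g$ together are strongly independent.
For each $\m{y}$, so are the vectors $\m{z}$ paired with it.
Hence the top parts are strongly independent.
By Proposition~\ref{elim}(a), a primitive combination of the rows has precision
greater than $Q$ at step $j_0$. Its polynomial has degree one and a top part of
order zero, which contradicts (\ref{limited}).
\end{proof}

A single sweep may have more than $M^*$ equations, so it needs a separate
estimate.

\begin{lemma}\label{single}
Consider a sweep with $d$ equations, and put $c = \lfloor 2d/(ab) \rfloor + 1$.
Suppose that before the sweep there are at least two live blocks, all
$(Q, \rho)$-limited with $\rho \ge 4c\ell^2$. After the sweep, all but the first
are $(9\ell^2c^3 Q,\ \rho - 4c\ell^2)$-limited.
\end{lemma}
\begin{proof}
Let $i$ be the first live block, let $j_0$ be the step before the sweep, and put
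$\lambda = 2c^2 Q$. Since $d \le cab$ and
$Q + 4c\ell^2\lambda \le 9\ell^2c^3Q$, it suffices by Lemma~\ref{restore} to
show that $\alpha^i(\lambda) \le a - \nu$ at a step when the blocks to the right
of $i$ have sent all their messages in this sweep.
In a backward sweep they do so before block $i$, while $\alpha^i(\lambda)$ is
still zero.

In a forward sweep, let $j$ be the step at which block $i$ finishes.
The number $\alpha = \alpha_j^i(\lambda)$ does not change during the rest of the
sweep. If $\alpha < a/2$, then $a - \alpha > a/\ell$, so $a - \alpha \ge \nu$ as
required. Suppose instead that $\alpha \ge a/2$, and choose $\alpha$ strongly
independent rows $\m{y}$ with $\prc_j \jet{\m{y}R_i}_i > \lambda$.
Block $i+1$ has sent nothing since $j_0$. By (L), it has variations
$D_1, \ldots, D_b$ at step $j$ with $D_l \m{X}_i = \eps^Q \m{z}_l$ and the
$\m{z}_l$ strongly independent. The $\alpha b c > d$ rows
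\[
D_l^k \jet{\m{y}R_i}_i, \qquad 1 \le l \le b, \quad 1 \le k \le c,
\]
have nonnegative order, and precision greater than $\lambda$ at step $j$.
Hence a primitive combination $\psi_1 + \ldots + \psi_c$ has precision greater
than $\lambda$ at step $j_0$. Here $\psi_k$ collects the terms with exponent
$k$. Let $e_k$ be the least order of the coefficients used in $\psi_k$.

Put $\lambda_c = \lambda$ and $\lambda_{k-1} = \lambda_k - (k+1)Q$, so that
$\lambda_0 = \frac{3}{2} c(c-1) Q \ge 0$.
Assume that $\prc_{j_0} (\psi_1 + \ldots + \psi_k) > \lambda_k$, as is true for
$k = c$. The forms $(\zeta \cdot \m{z}_l)^k\, \m{y}R_i$ are strongly
independent. If $e_k$ is finite, the top part for this partial sum therefore has
order $e_k + kQ$, and (\ref{limited}) gives $e_k > \lambda_{k-1}$.
The same inequality is trivial if $e_k = \infty$.
Since $\ord \psi_k \ge e_k$, it follows that
$\prc_{j_0} (\psi_1 + \ldots + \psi_{k-1}) > \lambda_{k-1}$.
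By descending induction, every $e_k$ is positive.
This is impossible for a primitive combination.
\end{proof}

\section{Lower Bound for the Cost}
\label{lower}
Alternating Lemmas~\ref{run} and \ref{single} gives the lower bound.
We no longer assume that $a \ge b$.

\begin{theorem}\label{barrier}
Suppose that Analyticity holds and that a regular sweep method of cost $m$ has
order $q$ for $\m{x}_J(0)$, for the objective, or for the gradient.
In the last two cases, suppose that $\nabla_F C(\m{x}(T)) \ne \m{0}$ at
$\m{s}^*$. For an integer $\ell \ge 2$, put
\[
\kappa = 1 + \frac{m}{(1 - 1/\ell)^2 ab} .
\]
If the problem is rich of order $r \ge 17\ell^2\kappa$, then
\begin{equation}\label{large}
q \le (10^4 \ell^7 h)^\kappa .
\end{equation}
If in addition $\ell = 2$ and $m < ab/4$, then
\begin{equation}\label{small}
q \le 49 + 2048\, m/n .
\end{equation}
\end{theorem}
\begin{proof}
First let $a \ge b$. Divide the sweeps into consecutive stages.
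A stage consists of the longest run of sweeps, possibly empty, with fewer than
$M^*$ equations in total, followed by one more sweep if any remain.
Every stage except possibly the last costs at least $M^*$, so there are at most
$\kappa$ stages.

Initially all $r$ blocks are live and $(1, r)$-limited.
In each stage, apply Lemma~\ref{run} to the run and Lemma~\ref{single} to the
closing sweep, taking $c = 1$ if that sweep is absent.
Since $M/a < b = h$, a stage multiplies $Q$ by at most
$34\ell^5 h \cdot 9\ell^2c^3$. It lowers $\rho$ by at most $4\ell^2(1+c)$ and
removes at most $\ell$ live blocks.
The values of $c$ sum to at most $\kappa + 2m/(ab) \le 3\kappa$.
In all, at most $16\ell^2\kappa$ degrees and $\ell\kappa$ blocks are lost, so
the hypotheses of the lemmas persist.
Since $\log c \le c/e$, the product of the numbers $c^3$ is at most
$e^{9\kappa/e} \le 28^\kappa$.
Thus at the last step, block $r$ is $(Q, 1)$-limited with
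$Q \le (10^4\ell^7h)^\kappa$.

If $\ell = 2$ and $m < ab/4$, a single application of Lemma~\ref{run} suffices.
It gives $Q \le 49 + 1024\, m/a \le 49 + 2048\, m/n$.
When $b > a$, the same bounds hold for block $1$ by symmetry.

It remains to show that $q \le Q$. Let $i$ be the surviving end block and $g$
the opposite end block. By richness, $B_g$ has rank $n$ at $\m{s}^*$.
By (\ref{green}), block $g$ therefore contains a switch point $s_l$ with
$\partial \m{X}_i/\partial s_l \ne \m{0}$ at $\m{s}^*$.
Let $f$ be a component of $\m{x}_J(0)$, the objective, or
$\partial C/\partial s_l$, according to the case.
By (\ref{green}), (\ref{blockDC}), and (\ref{raise}), we have
$\nabla_i f = \jet{P}_i$, where $P$ is respectively
\[
\mbox{a row of } L_i, \qquad \m{p}(\tau_i), \qquad \mbox{or} \qquad
\frac{\partial \m{p}(\tau_i)}{\partial s_l} +
\Big( \zeta \cdot \frac{\partial \m{X}_i}{\partial s_l} \Big) \m{p}(\tau_i).
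\]
In each case $\ord P\lead = 0$, so $\nabla_i f$ has precision at most $Q$ at the
last step.

The approximation $\hat{f}$ is locally a function of the messages and of
$\m{s}^g$. By the chain rule and (\ref{split}), $\nabla_i \hat{f}$ lies in the
final space $W^i$. Hence (\ref{bounded}) gives
\[
q \le \ord (f - \hat{f}) \le \ord (\nabla_i f - \nabla_i \hat{f}) \le Q ,
\]
as required.
\end{proof}

\section{Rich Problems}
\label{rich}
Let $n_r = n {n+r \choose r}$ be the number of rows in (\ref{stack}).
Richness is a full-rank condition, so it survives small smooth perturbations of
the data. The next result provides an example, and shows that richness is
generic when there are enough switch points.

\begin{proposition}\label{examples}
\begin{itemize}
\item[{\rm (a)}]
Let $\pi_1, \ldots, \pi_n$ be distinct primes, and consider the system
\[
\dot{x}_k = u\, t^{k-1} \exp (\pi_1^t x_1 + \ldots + \pi_n^t x_n),
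\quad 1 \le k \le n, \quad 0 \le u \le 1 .
\]
For every $r$ and $I$, with $E = J$, there are a bang-bang control with $2rn_r$
switch points and boundary values for which Analyticity holds and the problem is
rich of order $r$.
\item[{\rm (b)}]
Any problem that satisfies Analyticity and has at least $rn_r$ switch points can
be made rich of order $r$ by arbitrarily small polynomial perturbations of the
$\m{F}_l$ and an arbitrarily small change in $\bar{\m{x}}_E$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Write the system as $\dot{\m{x}} = u\m{f}(\m{x}, t)$. Then
$\partial_x^\gamma f_k(\m{0}, t) = t^{k-1} (\pi^\gamma)^t$, and the numbers
$\pi^\gamma = \prod \pi_k^{\gamma_k}$ are distinct.
By the classical Rolle bound for real exponential polynomials, a nontrivial
combination of these $n_r$ functions has fewer than $n_r$ real zeros.
Hence the Taylor polynomials of degree $r$ of $\m{f}(\cdot, t)$ at the origin,
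taken at any $n_r$ distinct times, form a basis.

Choose $r$ blocks and $n_r$ interior times $t_l$ in each.
Let $u = 1$ on the intervals $(t_l, t_l + \sigma)$ and $u = 0$ elsewhere.
Take the boundary values from the trajectory with $\m{x}(0) = \m{0}$.
As $\sigma \rightarrow 0$, the flows tend to the identity, and the derivative of
$\m{G}_i$ with respect to the switch point $t_l + \sigma$ tends to
$\m{f}(\cdot, t_l)$, in each case with all $\m{x}$-derivatives.
For small $\sigma > 0$, the matrices (\ref{stack}) thus have full row rank, and
$\Phi_{EJ}(T)$ is close to the identity.

(b) Choose blocks with at least $n_r$ switch points each, and keep $\m{x}(0)$
fixed. For $s_l$ in block $i$,
\[
\frac{\partial \m{G}_i}{\partial s_l}(\chi) =
\nabla \Xi (\m{y})\, (\m{F}_{l-1} - \m{F}_l)(\m{y}, s_l),
\]
where $\m{y}$ is the image of $\chi$ under the flow from $\tau_{i-1}$ to $s_l$,
and $\Xi$ is the flow from $s_l$ to $\tau_i$.
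With the flows held fixed, this formula is a linear isomorphism on Taylor
polynomials of degree $r$. There are therefore polynomials $\m{g}_l(\m{x})$ such
that subtracting $\m{g}_l$ from $\m{F}_{l-1} - \m{F}_l$ makes a chosen maximal
minor of (\ref{stack}) nonzero in every block.
For $1 \le l < N$, add to $\m{F}_l$ the term
\[
\delta\, \m{g}_l(\m{x})
\left( \frac{s_{l+1}^* - t}{s_{l+1}^* - s_l^*} \right)^k .
\]
This changes the jump at $s_l^*$ by $-\delta\m{g}_l$.
As $k \rightarrow \infty$, the time factor tends to zero in $L^1$ on its arc.
By Gronwall's inequality, the flows and their $\m{x}$-derivatives converge to
the unperturbed ones, uniformly for $\delta \in [0,1]$.
For large $k$, the product of the chosen minors is then nonzero at $\delta = 1$.
It is analytic in $\delta$ on $[0,1]$, so it is nonzero for all small
$\delta > 0$. For such $\delta$, $\Phi_{EJ}(T)$ remains invertible, and we reset
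$\bar{\m{x}}_E$ to $\m{x}_E(T)$.
\end{proof}

By (\ref{blockDC}), richness fails at a stationary point of the objective with
nonzero costate. The proof of Theorem~\ref{barrier} still applies there if, for
each block, some $n_r \times n_r$ minor of (\ref{stack}) vanishes at $\m{s}^*$
to order at most $\omega < \infty$.
Cramer's rule then replaces (\ref{start}) by
$\ord \jet{P}_i \le 1 + \omega + \ord P$, and the final polynomial can be chosen
with $\ord P\lead \le \omega$.
The right sides of (\ref{large}) and (\ref{small}) are multiplied by at most
$1 + 2\omega$.

\section{Algorithms}
\label{algorithms}
The matching upper bounds do not require richness.

\begin{proposition}\label{upper}
Suppose that Analyticity holds. For integers $q \ge 2$ and $k \ge 1$, there are
regular methods of order $q$, simultaneously for $\m{x}_J(0)$, the objective,
and the gradient, whose costs are at most
\begin{equation}\label{costs}
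2nq \qquad \mbox{and} \qquad
(ab + 2nk) \left( \frac{\log q}{\log (k+1)} + 2 \right).
\end{equation}
\end{proposition}
\begin{proof}
Let $\theta$ be a guess for $\m{x}_J(0)$. One integration of the state gives the
terminal residual $\m{g}(\theta)$. We start from the value at $\m{s}^*$, whose
error is $\C{O}(\eps)$.

For the first method, let $\Phi^*$ be the matrix $\Phi_{EJ}(T)$ at $\m{s}^*$.
Each chord step $\theta \leftarrow \theta - (\Phi^*)^{-1} \m{g}(\theta)$
multiplies the error by $\C{O}(\eps)$. Thus $q$ integrations give the state to
order $q$. Along this state, integrate the costate backward, starting with the
reference value of $\m{p}_E(T)$, and update
$\m{p}_E(T) \leftarrow \m{p}_E(T) - \m{p}_J(0) (\Phi^*)^{-1}$.
Again $q$ integrations give order $q$, and (\ref{DC}) gives the gradient.

For the second method, choose a polynomial matrix $\Theta(t)$ uniformly close to
the reference $\Phi(t)$. For $(\theta, \m{s})$ near the reference, both $\Theta$
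and the rows $J$ of $Y = \Theta^{-1} V$ are then invertible on $[0, T]$.
With $A = \Theta^{-1} (\nabla_x \m{F}\, \Theta - \dot{\Theta})$, the
$a \times b$ matrix $S = Y_I Y_J^{-1}$ satisfies the Riccati equation
\[
\dot{S} = A_{IJ} + A_{II} S - S A_{JJ} - S A_{JI} S ,
\]
with a known initial value. Its integration gives
$Z = V(T) Y_J(T)^{-1}$, because $\Theta(T)^{-1} Z$ has $S(T)$ in rows $I$ and
the identity in rows $J$. For any $\m{g}$, integrate the linearized state
equation backward from $Z Z_E^{-1} \m{g}$. The components $J$ of the result at
$t = 0$ are $\Phi_{EJ}(T)^{-1} \m{g}$.

A cycle consists of one Riccati sweep at the current guess and $k$ chord steps
with the Jacobian frozen at that guess. It costs $ab + 2nk$.
If the error at the start of the cycle is $\eta$, each step multiplies the error
by $\C{O}(\eta)$, so the cycle ends with error $\C{O}(\eta^{k+1})$.
After $\lceil \log q/\log (k+1) \rceil$ cycles, the error is $\C{O}(\eps^q)$.
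Now integrate the state and the Riccati equation once more.
Determine $\m{p}(T)$ from $\m{p}_F(T) = \nabla_F C$ and $\m{p}(T) Z = \m{0}$,
and integrate the costate. These last sweeps cost $ab + 2n$.
The resulting objective and derivatives (\ref{DC}) are analytic in
$(\theta, \m{s})$ and exact when $\theta$ is exact, so they have order $q$.

Both methods are analytic in $\m{s}$ near $\m{s}^*$, and hence regular.
\end{proof}

We can now state (\ref{main1}) and (\ref{main2}) precisely.
Put $\bar{q} = \min \{q, h+1\}$, and note that $nh/2 \le ab \le nh$.

\begin{theorem}\label{sharp}
Suppose that Analyticity holds, $h \ge 1$, and the problem is rich of order $r$.
Let $m(q)$ be the least cost of a regular sweep method of order $q$ for
$\m{x}_J(0)$, for the objective, or for the gradient.
In the last two cases, suppose that $\nabla_F C(\m{x}(T)) \ne \m{0}$ at
$\m{s}^*$.
\begin{itemize}
\item[{\rm (a)}]
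There are absolute constants $c_1, c_2 > 0$ such that, if $q \ge 50$ and
$r \ge c_1 \log q$, then
\[
c_2\, n\bar{q}\, \frac{\log q}{\log \bar{q}} \;\le\; m(q) \;\le\;
9\, n\bar{q}\, \frac{\log q}{\log \bar{q}} .
\]
\item[{\rm (b)}]
For each $\eta > 0$ there is a constant $c(\eta)$, depending only on $\eta$,
such that, if $h$, $\log q/\log h$, and $r/\log q$ are all at least $c(\eta)$,
then
\[
(1 - \eta)\, \frac{ab \log q}{\log h} \;\le\; m(q) \;\le\;
(1 + \eta)\, \frac{ab \log q}{\log h} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from the first cost in (\ref{costs}) when
$q \le h+1$, and from the second with $k = h$ otherwise.
Since $n\bar{q} \le 4ab$, it implies that $m(q) \le 36\, ab \log_2 q$.
For a method of least cost, we thus have $\kappa \le 1 + 144 \log_2 q$.
Consequently, Theorem~\ref{barrier} applies once $r$ exceeds an absolute
constant times $\ell^2 \log q$.

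Take $\ell = 2$. By (\ref{small}),
\[
m(q) \ge \min \{ ab/4,\ n(q - 49)/2048 \} \ge c_3\, n\bar{q}
\]
for an absolute constant $c_3 > 0$. This proves (a) when $q \le h+1$.
When $q > h+1$, it shows that $ab \le m(q)/c_3$, while (\ref{large}) gives
\[
m(q) + \frac{ab}{4} \ge \frac{ab \log q}{4 \log (2^7 \cdot 10^4\, h)} .
\]
The logarithm in the denominator is at most an absolute multiple of
$\log (h+1)$, so (a) follows.

For the upper bound in (b), take $k = \lceil h/\log h \rceil$ in (\ref{costs}).
As $h \rightarrow \infty$, we have $2nk/(ab) \le 4k/h \rightarrow 0$ and
$\log (k+1)/\log h \rightarrow 1$. For the lower bound, rewrite (\ref{large}) as
\[
m(q) \ge (1 - 1/\ell)^2\, ab
\left( \frac{\log q}{\log h + \log (10^4\ell^7)} - 1 \right).
\]
Choose $\ell$ in terms of $\eta$, and then take $c(\eta)$ sufficiently large.
\end{proof}

\section{Conclusions}
The derivative formula of the Switch Point Algorithm is unchanged by terminal
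conditions, but the cost of evaluating it is not.
For sufficiently rich analytic problems and regular sweep methods, the number of
scalar integrations needed for order $q \ge 50$ was determined up to absolute
constants, for every split into initial and terminal conditions.
When $h$ and $\log q/\log h$ are large, no choice of auxiliary equations
improves the leading term attained by Riccati sweeps with chord steps.

The bounds concern the local order of accuracy and count only the equations
integrated. They do not measure discretization error or arithmetic, and they do
not cover collocation or other schemes that process all the arcs at once.
We have not determined the leading constant for fixed $h$, or the least number of
switch points for which the lower bound holds.

\end{document}
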